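# CONTINUOUS STRICTLY MONOTONE OPERATORS IN ARBITRARY BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Every real Banach space carries a norm-to-norm continuous, locally uniformly monotone operator which satisfies the defining relations of the duality mapping up to a prescribed error. In an Asplund space it can be chosen to be a homeomorphism onto the dual. Every monotone mapping with nonempty values on an open subset of a real Banach space can be approximated, in the sense of local weak\* closed convex hulls, by continuous single-valued monotone operators. The operators obtained need not be gradients.

**Key words:** Monotone operators, duality mapping, subdifferentials, continuous selections, Asplund spaces.

**AMS:** 47H05, 46B20, 46B26, 54C65

Monotonicity and continuity properties of a subdifferential $\partial f$ express geometric properties of $f$. Building on [2, 3], Ho Duc Viet [1] showed that a subdifferentiable convex functional is strictly convex exactly when $\partial f$ is strictly monotone, and related the uniform continuity of $\partial f$ to the uniform differentiability of $f$. Accordingly, well-behaved monotone operators are usually produced by renorming. A reflexive space has an equivalent norm whose duality mapping is a locally uniformly monotone homeomorphism onto the dual ([4], see also [5]). This mapping yields continuous Yosida approximations of maximal monotone operators (cf. [6]).

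In general spaces the method fails. For uncountable $\Gamma$, the space $\ell_\infty(\Gamma)$ has no equivalent strictly convex norm and $\ell_1(\Gamma)$ has no equivalent smooth norm [7]. Some Asplund spaces have neither [8]. A duality mapping can be norm continuous only in an Asplund space, and surjective only in a reflexive one. The spaces with a locally uniformly rotund renorming are characterized in [9]. Bounded, but in general set-valued, approximants of monotone operators in nonreflexive spaces are studied in [10].

We show that these obstructions disappear when the operator is not required to be a gradient. Theorem 1 gives continuous monotone selections of the $\varepsilon$-subdifferential of a continuous convex functional. Theorem 2 provides a continuous, locally uniformly monotone substitute for the duality mapping in every real Banach space, and Theorem 3 makes it surjective in Asplund spaces. Theorem 4 uses it to approximate arbitrary monotone mappings on open sets. Theorem 5 shows that the uniform continuity studied in [1] cannot in general be attained, even locally. We know of no earlier construction of a strictly monotone operator on $\ell_\infty(\Gamma)$ for uncountable $\Gamma$.

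Several ingredients are borrowed. The identity (2) below underlies Gossez's operator [11], and inequalities like Lemma 1 are familiar for hysteresis operators [12]. Lemma 3 uses two devices of renorming theory: weighted sums of distances to subspaces, and the convexity argument of Bourgain and Namioka (cf. [4, 5, 9]). Theorem 4 has the form of Cellina's approximation theorem [13], which does not concern monotonicity. Its proof uses Fitzpatrick's function [14] and an iteration in the manner of Michael [15].

In what follows $X$ is a real Banach space and $X^*$ is its dual. We write $B(x,r)$ for a closed ball in $X$ and $B^*$ for the closed unit ball of $X^*$. Continuity refers to the norm topologies. For $T:M\subset X\to X^*$ put
$$D_T(x,y)=\langle x-y,\,Tx-Ty\rangle .$$
The operator $T$ is *monotone* if $D_T\ge0$. It is *locally uniformly monotone* if, moreover, $D_T(x_i,x)\to0$ implies $x_i\to x$ whenever $x,x_i\in M$. Such an operator is strictly monotone. An operator on $X$ is *coercive* if $\langle x,Tx\rangle/\|x\|\to\infty$ as $\|x\|\to\infty$. A set-valued mapping is monotone if all its selections are. A monotone mapping with nonempty values on an open set is locally bounded [16, Theorem 2.28].

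Let $\Gamma$ be a linearly ordered set and $b=(b_\gamma)_{\gamma\in\Gamma}$ a real family which is bounded above. For an initial segment $I\subset\Gamma$ put
$$b(I)=\sup\big(\{0\}\cup\{b_\gamma:\gamma\in I\}\big).$$
The symbols $b(<\gamma)$ and $b(\le\gamma)$ have the obvious meaning. The increments of the running maximum are
$$\pi_\gamma(b)=b(\le\gamma)-b(<\gamma)=\big(b_\gamma-b(<\gamma)\big)^+ .$$
We call $b$ *regular* if the set $\{\gamma:b_\gamma>t\}$ has a least element for all but countably many $t\in(0,b(\Gamma))$. This is automatic when $\Gamma$ is well ordered. An index $\gamma$ is that least element exactly when $b(<\gamma)\le t<b(\le\gamma)$. Taking Lebesgue measure, we get for regular $b$ and every initial segment $I$
$$\sum_{\gamma\in I}\pi_\gamma(b)=b(I).\tag{1}$$
Every $d\in\ell_1(\Gamma)$ satisfies
$$\sum_\gamma d_\gamma\sum_{\beta\le\gamma}d_\beta=\frac12\Big(\sum_\gamma d_\gamma\Big)^2+\frac12\sum_\gamma d_\gamma^2 .\tag{2}$$
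We shall also use Scheffé's lemma: if nonnegative vectors $p^i\in\ell_1(\Gamma)$ converge coordinatewise to $p\in\ell_1(\Gamma)$ and $\sum_\gamma p^i_\gamma\to\sum_\gamma p_\gamma$, then $\|p^i-p\|_1\to0$.

Our first result concerns the $\varepsilon$-subdifferential of a functional $f:M\to\mathbb R$,
$$\partial_\varepsilon f(x)=\{u^*\in X^*: f(z)\ge f(x)+\langle z-x,u^*\rangle-\varepsilon\ \text{ for all }z\in M\}.$$

**Theorem 1.** *Let $f$ be a continuous convex functional on an open convex set $M\subset X$, and let $\varepsilon>0$. There is a continuous monotone operator $T:M\to X^*$ with $Tx\in\partial_\varepsilon f(x)$ for all $x\in M$.*

The proof rests on the following inequality.

**Lemma 1.** *If $b,c$ are regular, $p=\pi(b)$ and $q=\pi(c)$, then*
$$\sum_\gamma(b_\gamma-c_\gamma)(p_\gamma-q_\gamma)\ge\frac12\big(b(\Gamma)-c(\Gamma)\big)^2+\frac12\|p-q\|_2^2 .$$
*The left side is allowed to be $+\infty$.*

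**Proof.** We have $b_\gamma\le b(\le\gamma)$, with equality if $p_\gamma>0$, and similarly for $c$ and $q$. Hence
$$(b_\gamma-c_\gamma)(p_\gamma-q_\gamma)\ge\big(b(\le\gamma)-c(\le\gamma)\big)(p_\gamma-q_\gamma).$$
Sum over $\gamma$, and apply (1) and (2) with $d=p-q$. ∎

**Proof of Theorem 1.** Well-order $M$. For $y\in M$ choose $u_y^*\in\partial f(y)$ and put $a_y(x)=f(y)+\langle x-y,u_y^*\rangle$, so that $f=\sup_y a_y$ on $M$. Define
$$b_y(x)=a_y(x)-f(x)+\varepsilon,\qquad p(x)=\pi(b(x)),\qquad Tx=\frac1\varepsilon\sum_y p_y(x)\,u_y^* .$$
By (1), $\sum_y p_y(x)=\varepsilon$. If $p_y(x)>0$, then $a_y(x)>f(x)-\varepsilon$, so $u_y^*\in\partial_\varepsilon f(x)$. The sets $\partial_\varepsilon f(x)$ are closed, convex and locally uniformly bounded. Thus the series converges and $Tx\in\partial_\varepsilon f(x)$.

The supremum of any nonempty subfamily of $(a_y)$ is convex and at most $f$, hence continuous on $M$. So each $p_y$ is continuous. By Scheffé's lemma $p:M\to\ell_1(M)$ is continuous, and therefore so is $T$.

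Finally, $p(x)-p(z)$ has sum zero, so Lemma 1 gives
$$\varepsilon D_T(x,z)=\sum_y\big(b_y(x)-b_y(z)\big)\big(p_y(x)-p_y(z)\big)\ge0 .\qquad∎$$

For strict monotonicity we shall need orders which are not well-orders.

**Definition.** A *list* on a Banach space $E$ is a bounded family $(u_\gamma)_{\gamma\in\Gamma}$ in $E^*$, indexed by a linearly ordered set, such that $(\langle x,u_\gamma\rangle)_\gamma$ is regular for every $x\in E$. Its *sections* are the functionals
$$x\mapsto\sup_{\gamma\in I}\langle x,u_\gamma\rangle^+,$$
where $I$ is a nonempty initial segment of $\Gamma$. A *chain* is a nonincreasing family of continuous nonnegative sublinear functionals on $E$, indexed by a nonempty well-ordered set. A collection of functionals *determines convergence* if $x_i\to x$ whenever $g(x_i)\to g(x)$ for every $g$ in the collection.

**Example.** A bounded well-ordered family in $E^*$ is a list. We show that every chain $(g_\alpha)_{\alpha<\lambda}$ consists of sections of a single list.

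For $1\le\alpha\le\lambda$ put $h_\alpha=\inf_{\beta<\alpha}g_\beta$. These functionals form a chain. We have $h_{\alpha+1}=g_\alpha$, and $h_\alpha=\inf_{1\le\beta<\alpha}h_\beta$ for limit $\alpha$. Let $\Gamma_\alpha$ be a well-ordered copy of $\{u\in E^*:u\le h_\alpha\}$. Arrange these blocks in *reverse* order, so that $\Gamma_\beta$ precedes $\Gamma_\alpha$ when $\beta>\alpha$. The resulting family is bounded. By the Hahn–Banach theorem, its supremum over the initial segment $\bigcup_{\beta\ge\alpha}\Gamma_\beta$ is $h_\alpha$.

To check regularity, fix $x$. A monotone real function on a well-ordered set takes only countably many values. Let $t\in(0,h_1(x))$ differ from all the numbers $h_\alpha(x)$. By the property at limit ordinals, the set
$$\{\alpha:h_\alpha(x)>t\}=\{\alpha:h_\alpha(x)\ge t\}$$
has a largest element $\alpha$. The first $u\in\Gamma_\alpha$ with $\langle x,u\rangle>t$ is then the first such element of the whole family.

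**Theorem 2.** *Let $X$ be any real Banach space and $0<\varepsilon<1$. There are a continuous operator $J:X\to X^*$ and a metric $\rho$ inducing the norm topology of $X$ such that, for all $x,y\in X$ and $t\in\mathbb R$,*
$$J(tx)=tJx,\qquad\|Jx\|\le\|x\|,\qquad\langle x,Jx\rangle\ge(1-\varepsilon)\|x\|^2,\qquad D_J(x,y)\ge\rho(x,y)^2 .\tag{3}$$
*In particular, $J$ is coercive, locally uniformly monotone, and a homeomorphism onto its range.*

We separate the construction of the operator from the geometry of the space.

**Lemma 2.** *Let $E$ be a Banach space and $N\subset E^*$ a closed subspace whose unit ball $B_N$ satisfies $\|x\|=\sup_{u\in B_N}\langle x,u\rangle$ for all $x\in E$. Suppose that there are countably many lists, with members in $N$, whose sections together determine convergence. Then the conclusions of Theorem 2 hold for $E$, with $J(E)\subset N$.*

**Proof.** After scaling, we may assume that all the lists lie in $B_N$. For the $n$-th list $(u_\gamma)$, $n\ge1$, put
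$$p^n(x)=\pi\big((\langle x,u_\gamma\rangle)_\gamma\big),\qquad m_n(x)=\sum_\gamma p^n_\gamma(x),\qquad T_nx=\sum_\gamma p^n_\gamma(x)\,u_\gamma .$$
All sections are Lipschitz, and by (1) the functional $m_n$ is a section. Scheffé's lemma shows that $p^n$ is continuous into $\ell_1$. Thus $T_n$ is continuous and positively homogeneous, and $\|T_nx\|\le m_n(x)\le\|x\|$. Lemma 1 gives $D_{T_n}\ge\frac12\rho_n^2$, where
$$\rho_n(x,y)^2=\|p^n(x)-p^n(y)\|_2^2+|m_n(x)-m_n(y)|^2 .$$
Each $\rho_n$ is a continuous pseudometric, and $\rho_n(x,y)\le2(\|x\|+\|y\|)$.

If $\rho_n(x_i,x)\to0$, then $p^n(x_i)\to p^n(x)$ in $\ell_1$, again by Scheffé's lemma. By (1), $g(x_i)\to g(x)$ for every section $g$ of the $n$-th list. Consequently, with $\delta=\varepsilon/2$, the formula
$$\rho^2=\frac\delta4\sum_{n\ge1}2^{-n}\rho_n^2$$
defines a metric which induces the norm topology.

Next well-order $B_N$ and put
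$$b_u(x)=\langle x,u\rangle-(1-\delta)\|x\|,\qquad T_0x=\frac1\delta\sum_{u\in B_N}\pi_u(b(x))\,u .$$
The coefficients $\pi_u(b(x))$ have sum $\delta\|x\|$ and vanish unless $\langle x,u\rangle>(1-\delta)\|x\|$. Hence $\|T_0x\|\le\|x\|$ and $\langle x,T_0x\rangle\ge(1-\delta)\|x\|^2$. As above, $T_0$ is continuous and positively homogeneous. It is monotone by Lemma 1, since
$$\delta D_{T_0}(x,y)=\sum_u\big(b_u(x)-b_u(y)\big)\big(\pi_u(b(x))-\pi_u(b(y))\big)+\delta(1-\delta)(\|x\|-\|y\|)^2 .$$

Now set
$$T=(1-\delta)T_0+\delta\sum_{n\ge1}2^{-n}T_n,\qquad Jx=\tfrac12\big(Tx-T(-x)\big).$$
The series converges uniformly on bounded sets, so $J$ is continuous. Since $\langle x,T_nx\rangle\ge0$, $(1-\delta)^2\ge1-\varepsilon$ and $D_J\ge\frac12D_T$, the relations (3) hold.

If $Jx_i\to Jx$, then $(x_i)$ is bounded, because $(1-\varepsilon)\|x_i\|\le\|Jx_i\|$. Hence $D_J(x_i,x)\to0$ and $x_i\to x$. Thus $J$ is a homeomorphism onto its range. ∎

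**Lemma 3.** *Every Banach space $X$ has countably many chains whose members together determine convergence.*

**Proof.** Let $(e_\alpha)_{\alpha<\kappa}$ be dense in $X$. For a finite set $F\subset\kappa$ let $E_F=\operatorname{span}\{e_\alpha:\alpha\in F\}$. Write $G\prec F$ if the largest element of the symmetric difference $F\triangle G$ belongs to $F$. By the Cantor normal form of ordinals, this well-orders the finite subsets of $\kappa$. For $F=\{\alpha_1>\dots>\alpha_n\}$ and $1\le j\le n$ put
$$Y_j^F=\operatorname{span}\big(\{e_{\alpha_1},\dots,e_{\alpha_{j-1}}\}\cup\{e_\beta:\beta<\alpha_j\}\big),\qquad\sigma_j^F=\operatorname{dist}(\,\cdot\,,Y_j^F).$$

Fix $t>0$. For $\|x\|\ge t$ let $F(x)=\{\alpha_1>\dots>\alpha_n\}$ be the least $F$ with $\operatorname{dist}(x,E_F)<t$. It is nonempty. Every vector of $Y_j^{F(x)}$ belongs to some $E_G$ with $G\prec F(x)$. Therefore
$$\sigma_j^{F(x)}(x)\ge t\qquad(1\le j\le n).\tag{4}$$
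Choose a positive integer $R$ and rationals $q_1,\dots,q_n$ such that
$$\|x\|\le R,\qquad\Big\|x-\sum_jq_je_{\alpha_j}\Big\|\le t-\frac1R .\tag{5}$$
Put
$$\theta=\frac1{4R^2},\qquad\eta=\frac{\theta^n}{4R},\qquad\delta=\theta\eta,$$
and choose rationals $r_1,\dots,r_n$ with $|\sigma_j^{F(x)}(x)-r_j|\le\delta$.

The data $(n,R,(q_j),(r_j))$ divide the set $\{x:\|x\|\ge t\}$ into countably many classes. Fix a class $Z$ and let $Z_F=\{x\in Z:F(x)=F\}$. From now on only sets $F$ with $Z_F\ne\emptyset$ are considered. By (5), $\operatorname{diam}Z_F\le2t$ and $t\ge1/R$. Define
$$h_F=\sum_{j=1}^n\theta^j\sigma_j^F,\qquad c=\sum_{j=1}^n\theta^jr_j .$$
Then $h_F$ is a seminorm, $h_F\le\|\cdot\|$, and $|h_F-c|\le\delta$ on $Z_F$. By (4), $c\ge\theta t-\delta\ge3\eta$.

We claim that
$$h_F\le c-\eta\quad\text{on }Z_G\quad\text{whenever }G\prec F.\tag{6}$$
Let $x\in Z_F$ and $y\in Z_G$, and let $\alpha_j\in F$ be the largest element of $F\triangle G$. For $i<j$ we have $\sigma_i^F=\sigma_i^G$, so $\sigma_i^F(y)-\sigma_i^F(x)\le2\delta$. Since $E_G\subset Y_j^F$, the relations (4) and (5) give $\sigma_j^F(y)-\sigma_j^F(x)\le-1/R$. For $i>j$ the corresponding difference is at most $R$. Thus
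$$h_F(y)-h_F(x)\le2\delta-\frac{\theta^j}R+2R\theta^{j+1}=2\delta-\frac{\theta^j}{2R}\le2\delta-2\eta .$$
As $h_F(x)\le c+\delta$ and $3\delta\le\eta$, the claim follows.

We attach two chains to the class $Z$. The first is $g_F=\sup_{F'\succeq F}h_{F'}$. The second consists of the Minkowski functionals $k_F$ of the sets
$$C_F=\operatorname{conv}(L_F\cup Z_F),\qquad\text{where }L_F=\operatorname{conv}\Big(B(0,\eta)\cup\bigcup_{G\prec F}Z_G\Big).$$
Both families are nonincreasing in $F$, and $C_F\subset B(0,R)$. From (6), $g_F\le\|\cdot\|$ and $c\ge3\eta$ we obtain
$$g_F\le c-\eta\ \text{ on }L_F,\qquad|g_F-c|\le\delta\ \text{ on }Z_F .\tag{7}$$

Suppose that $x\in Z_F$, $g_F(x_i)\to g_F(x)$ and $k_F(x_i)\to k_F(x)$. Since $k_F(x)\le1$, there are numbers $s_i\to1$ with $s_i>k_F(x_i)$. Then $y_i=x_i/s_i\in C_F$ and $\|x_i-y_i\|\to0$. Write
$$y_i=\mu_iw_i+(1-\mu_i)z_i,\qquad w_i\in L_F,\quad z_i\in\operatorname{conv}Z_F,\quad0\le\mu_i\le1 .$$
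By (7), $g_F(y_i)\le c+\delta-\mu_i\eta$, whereas $g_F(y_i)\to g_F(x)\ge c-\delta$. Hence $\limsup\mu_i\le2\theta$. Since $\|y_i-x\|\le2R\mu_i+2t$, we conclude that
$$\limsup\|x_i-x\|\le\frac1R+2t\le3t .$$

Take these two chains for every class and every $t=1,\frac12,\frac13,\dots$. They determine convergence to each $x\ne0$. For $x=0$ add the chain consisting of the norm alone. ∎

**Proof of Theorem 2.** By the Example, each chain of Lemma 3 consists of sections of a list. Apply Lemma 2 with $E=X$ and $N=X^*$. ∎

Recall that $X$ is an *Asplund space* if every continuous convex functional on an open convex subset of $X$ is Fréchet differentiable on a dense $G_\delta$ subset of its domain.

**Theorem 3.** *If $X$ is an Asplund space, the operator $J$ of Theorem 2 can be chosen to be a homeomorphism of $X$ onto $X^*$.*

We shall construct the inverse of $J$. Its surjectivity comes from the Browder–Minty argument, which we recall in the form needed here.

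**Lemma 4.** *Let $X$ be any Banach space, and let $S:X^*\to X$ be continuous with $\langle Sv-Sw,v-w\rangle\ge0$ for all $v,w$. If there is $R>0$ such that $\langle Sv,v\rangle>0$ whenever $\|v\|=R$, then $S$ has a zero.*

**Proof.** For $w\in RB^*$ the set $\{v\in RB^*:\langle Sw,w-v\rangle\ge0\}$ is weak\* compact. Let $P$ be the convex hull of finitely many points of $RB^*$. By the Hartman–Stampacchia consequence of Brouwer's theorem, some $v\in P$ satisfies $\langle Sv,w-v\rangle\ge0$ for all $w\in P$. By monotonicity, $\langle Sw,w-v\rangle\ge0$ for these $w$. So the sets above have the finite intersection property, and hence a common point $v$.

Replacing $w$ by $v+s(w-v)$ and letting $s\downarrow0$, we get $\langle Sv,w-v\rangle\ge0$ for all $w\in RB^*$. The choice $w=0$ shows that $\|v\|<R$. Hence $Sv=0$. ∎

**Proof of Theorem 3.** Fix $t>0$. Let $C$ be a weak\* compact convex set with $\frac12B^*\subsetneq C\subset B^*$, and let $\sigma(x)=\max_{v\in C}\langle x,v\rangle$. The nonempty open set $\{x:\sigma(x)>\|x\|/2\}$ contains a point $x$ of Fréchet differentiability of $\sigma$. By Šmulian's criterion (see [2]), the diameter of $\{v\in C:\langle x,v\rangle>s\}$ tends to zero as $s\uparrow\sigma(x)$. Dividing $x$ by a suitable $s$, we obtain a vector $x_C$ with $\|x_C\|<2$ such that $\{v\in C:\langle x_C,v\rangle>1\}$ is nonempty and has diameter at most $t$.

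Define recursively
$$C_\alpha=\{v\in B^*:\langle x_\beta,v\rangle\le1\ \text{ for all }\beta<\alpha\},\qquad x_\alpha=x_{C_\alpha}.$$
These sets decrease strictly until $\frac12B^*$ is reached, where we stop. Form a well-ordered list on $X^*$ from the unit ball of $X$ followed by the vectors $x_\alpha$. Among its sections are
$$k_\alpha(v)=\max\Big(\|v\|,\ \sup_{\beta<\alpha}\langle x_\beta,v\rangle\Big),$$
and $C_\alpha=\{k_\alpha\le1\}$.

Let $\|v\|=1$, and suppose that $k_\alpha(v_i)\to k_\alpha(v)$ for all $\alpha$. There is an $\alpha$ with $v\in C_\alpha\setminus C_{\alpha+1}$. For large $i$ the vector $v_i/\max(1,k_\alpha(v_i))$ also belongs to $C_\alpha\setminus C_{\alpha+1}$. Hence $\limsup\|v_i-v\|\le t$. By homogeneity, and since $k_0$ is the norm, the lists obtained for $t=1,\frac12,\frac13,\dots$ determine convergence in $X^*$.

Apply Lemma 2 with $E=X^*$, $N=X$ and $\varepsilon/2$ in place of $\varepsilon$. Call the resulting operator $S:X^*\to X$. For each $x\in X$, Lemma 4 applies to $v\mapsto Sv-x$. Thus $S$ is a homeomorphism onto $X$. Put $J=(1-\varepsilon/2)S^{-1}$. For $x=Sv$ we have $(1-\varepsilon/2)\|v\|\le\|x\|\le\|v\|$, so
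$$\|Jx\|\le\|x\|,\qquad\langle x,Jx\rangle\ge(1-\varepsilon/2)^2\|v\|^2\ge(1-\varepsilon)\|x\|^2 .$$
The metric required in (3) is obtained by transporting the metric of $X^*$ through $S$ and multiplying it by $(1-\varepsilon/2)^{1/2}$. ∎

**Corollary.** *A real Banach space is an Asplund space if and only if each of its closed subspaces $Y$ admits a monotone homeomorphism onto $Y^*$.*

**Proof.** A space is Asplund if and only if all its separable subspaces have separable duals [16, Theorem 2.34]. In particular the property passes to closed subspaces, and Theorem 3 applies to them. Conversely, a continuous image of a separable space is separable. ∎

We return to arbitrary Banach spaces. For a single-valued or set-valued mapping $A$ from $M\subset X$ to $X^*$, let $K(A,x,r)$ be the weak\* closed convex hull of $A(M\cap B(x,r))$.

**Theorem 4.** *Let $M$ be an open subset of a real Banach space $X$, let $A:M\to2^{X^*}$ be monotone with nonempty values, and let $\varepsilon>0$. There is a continuous, locally uniformly monotone operator $T:M\to X^*$ such that*
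$$Tx\in K(A,x,\varepsilon)+\varepsilon(1+\|x\|)B^*\qquad\text{for all }x\in M .$$

The proof reduces the oscillation of $A$ step by step. Each step requires a version of Lemma 1 in which the tolerance may vary.

Let $\Gamma$ be well ordered, $a=(a_\gamma)$ bounded above, and $\tau>0$. Put
$$b_\gamma=\Big(1+\frac{a_\gamma-\sup a}\tau\Big)^+,\qquad w(a,\tau)=\pi\big((b_\gamma^2)_\gamma\big).$$
By (1), $w(a,\tau)$ is a probability vector. It is supported on $\{\gamma:a_\gamma>\sup a-\tau\}$.

**Lemma 5.** *If $w=w(a,\tau)$ and $w'=w(a',\tau')$, then*
$$\sum_\gamma(a_\gamma-a'_\gamma)(w_\gamma-w'_\gamma)\ge\frac{\tau+\tau'}8\|w-w'\|_2^2-2\big(\sqrt\tau-\sqrt{\tau'}\big)^2 .$$

**Proof.** Put $m_\gamma=b(\le\gamma)$, so that $m_\gamma^2=\sum_{\beta\le\gamma}w_\beta$. We have $a_\gamma\le\sup a-\tau+\tau m_\gamma$, with equality if $w_\gamma>0$. Define $m'_\gamma$ in the same way, and let $d=w-w'$ and $s_\gamma=m_\gamma+m'_\gamma\in[0,2]$. Since $\sum_\gamma d_\gamma=0$, the termwise comparison used in Lemma 1 bounds the left side below by
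$$\sum_\gamma(\tau m_\gamma-\tau'm'_\gamma)d_\gamma=\frac{\tau+\tau'}2\sum_\gamma(m_\gamma-m'_\gamma)d_\gamma+\frac{\tau-\tau'}2\sum_\gamma s_\gamma d_\gamma .\tag{8}$$

The sets $I_s=\{\gamma:s_\gamma<s\}$ are initial segments. Put $U(s)=\sum_{\gamma\in I_s}d_\gamma$. If $d_\gamma\ne0$, then $s_\gamma>0$ and
$$m_\gamma-m'_\gamma=\Big(\sum_{\beta\le\gamma}d_\beta\Big)\int_{s_\gamma}^\infty\frac{ds}{s^2}.$$
Fubini's theorem applies because $|m_\gamma-m'_\gamma|\le1$. Using (2) on each $I_s$, and $I_s=\Gamma$ for $s>2$, we get
$$\sum_\gamma(m_\gamma-m'_\gamma)d_\gamma=\frac12\int_0^\infty\Big(U(s)^2+\sum_{\gamma\in I_s}d_\gamma^2\Big)\frac{ds}{s^2}\ge\frac12\int_0^2\frac{U(s)^2}{s^2}\,ds+\frac14\|d\|_2^2 .$$
Also $\sum_\gamma s_\gamma d_\gamma=-\int_0^2U(s)\,ds$. Thus (8) is at least
$$\frac{\tau+\tau'}8\|d\|_2^2+\int_0^2\Big(\frac{\tau+\tau'}{4s^2}U(s)^2-\frac{\tau-\tau'}2U(s)\Big)ds .$$
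The integrand is at least
$$-\frac{s^2(\tau-\tau')^2}{4(\tau+\tau')}\ge-\frac{s^2}2\big(\sqrt\tau-\sqrt{\tau'}\big)^2,$$
and the assertion follows. ∎

For $A:M\to X^*$ put $\operatorname{osc}(A,x)=\inf_{r>0}\operatorname{diam}A(M\cap B(x,r))$. We shall use the following elementary fact.

**(L)** If a positive function $g$ on a metric space $(M,d)$ is locally bounded away from zero, then $x\mapsto\inf_y(g(y)+d(x,y))$ is a positive 1-Lipschitz minorant of $g$.

**Lemma 6.** *Let $M\subset X$ be open, $A:M\to X^*$ monotone, and $0<\eta\le1$. Let $\omega$ be a continuous function with $\operatorname{osc}(A,x)<\omega(x)$ on $M$. There is a monotone operator $A':M\to X^*$ such that, for all $x\in M$,*

(a) $\operatorname{osc}(A',x)<\frac23\omega(x)$;

(b) $\|A'x-Ax\|\le2\omega(x)+2\eta\|x\|$;

(c) $A'x\in K(A,x,\eta)+2\eta(1+\|x\|)B^*$.

**Proof.** Take $J$ and $\rho$ from Theorem 2 with $\varepsilon=\frac12$, and put $G=A+\eta J$. Then $\operatorname{osc}(G,x)=\operatorname{osc}(A,x)$.

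Consider the supremum of those $s\in(0,\eta]$ for which $B(x,s)\subset M$ and $\operatorname{diam}G(B(x,s))<\omega(x)$. As a function of $x$ it is locally bounded away from zero. By (L) there is a continuous $r:M\to(0,\eta]$ with
$$B(x,2r(x))\subset M,\qquad\operatorname{diam}G\big(B(x,2r(x))\big)<\omega(x).\tag{9}$$
Applying (L) with the metric $\sqrt\eta\,\rho$, we find a continuous function $\tau$ such that
$$0<\tau\le r\min(\eta,\omega/10),\qquad\big(\sqrt{\tau(x)}-\sqrt{\tau(z)}\big)^2\le\eta\,\rho(x,z)^2 .\tag{10}$$
In particular $\tau\le1$.

For $x,y\in M$ and $v\in X^*$ put
$$a_y(x,v)=\langle x-y,\,Gy-v\rangle,\qquad\Phi(x,v)=\sup_{y\in M}a_y(x,v)\ge0 .$$
By (3),
$$a_y(x,v)=\langle x-y,Gx-v\rangle-D_G(x,y)\le\|x-y\|\,\|Gx-v\|-\eta\big(\tfrac12\|y\|^2-2\|x\|\,\|y\|\big).$$
Let $x$ range over a ball in $M$ on which $G$ is bounded, and let $v$ range over a bounded set. The last estimate shows that $\Phi(x,v)$ is bounded, and so are the points $y$ with $a_y(x,v)\ge-1$. For these $y$,
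$$\langle h,Gy-v\rangle=a_y(x+h,v)-a_y(x,v)\le\Phi(x+h,v)+1\qquad(x+h\in M).$$
Hence the vectors $Gy$ are bounded too, provided $x$ stays in the concentric ball of half the radius.

Well-order $M$ and consider the probability vector $w(a(x,v),\tau(x))$ on $M$. On its support $a_y(x,v)\ge-1$. The bounds just obtained therefore make all the series below absolutely convergent.

Fix $x$ and define
$$Sv=\sum_yw_y\big(a(x,v),\tau(x)\big)\,(y-x).$$
The suprema of nonempty subfamilies of $(a_y(x,\cdot))_y$ are convex and locally bounded above, hence continuous. As in Theorem 1, it follows that $S:X^*\to X$ is continuous. It is monotone by Lemma 5 with $\tau=\tau'$. Since $\langle y-x,v\rangle=a_y(x,v)-a_y(x,0)$, we have
$$\langle Sv,v\rangle\ge\Phi(x,v)-\tau(x)-\Phi(x,0).$$
Taking $y\in B(x,r(x))$ in the definition of $\Phi$ shows that $\Phi(x,v)\to\infty$ as $\|v\|\to\infty$. By Lemma 4 we can choose a zero $v(x)$ of $S$. Put
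$$w(x)=w\big(a(x,v(x)),\tau(x)\big),\qquad u(x)=\sum_yw_y(x)\,Gy .$$
By construction, $\sum_yw_y(x)\,y=x$.

We next locate $u(x)$ and $v(x)$, omitting the argument $x$. Put
$$c=\sum_yw_y\langle y-x,Gy\rangle=\sum_yw_yD_G(x,y)\ge0 .$$
Then $-c=\sum_yw_ya_y(x,v)\ge\Phi(x,v)-\tau$. Hence $\Phi(x,v)\le\tau$ and $c\le\tau$. For every $z\in M$,
$$a_z(x,u)=\sum_yw_y\langle x-y,Gz-Gy\rangle-\sum_yw_yD_G(y,z)\le c,$$
so $\Phi(x,u)\le\tau$ as well. If $\Phi(x,u^*)\le\tau$ and $\|h\|=1$, the choice $y=x+rh$ gives
$$\langle h,u^*\rangle\le\langle h,G(x+rh)\rangle+\tau/r .$$
By weak\* separation and (10),
$$u(x),\,v(x)\in K(G,x,r(x))+\min\big(\eta,\omega(x)/10\big)B^* .\tag{11}$$
In particular $u$ and $v$ are locally bounded.

Up to a term independent of $y$, the difference $a_y(x,v(x))-a_y(z,v(z))$ equals $\langle x-z,Gy\rangle+\langle y,v(x)-v(z)\rangle$. Lemma 5 and (10) therefore give
$$D_{u+v}(x,z)\ge\frac{\tau(x)}8\|w(x)-w(z)\|_2^2-2\eta\,\rho(x,z)^2 .\tag{12}$$
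Thus the operator
$$A'=\tfrac12(u+v)+\eta J$$
is monotone.

As $z\to x$, the left side of (12) tends to zero. Hence $w(z)\to w(x)$ coordinatewise, and then in $\ell_1$ by Scheffé's lemma. The vectors $Gy$ are uniformly bounded on the supports of $w(z)$ for $z$ near $x$. Consequently $u$ is continuous.

For $z$ near $x$ we have $B(z,r(z))\subset B(x,2r(x))$. Passing to the weak\* closed convex hull does not increase the diameter of a set, so (9) and (11) give $\operatorname{osc}(v,x)\le\frac65\omega(x)$. Since $u$ and $J$ are continuous, $\operatorname{osc}(A',x)\le\frac35\omega(x)$. This proves (a).

By (9) and (11), both $u(x)$ and $v(x)$ lie within $2\omega(x)$ of $Gx$, which gives (b). Finally, (c) follows from (11) and the inclusion
$$K(G,x,r(x))\subset K(A,x,\eta)+\eta(1+\|x\|)B^* .\qquad∎$$

**Proof of Theorem 4.** We may assume that $\varepsilon\le1$. Let $A_0$ be any selection of $A$. It is locally bounded, so (L), applied to $1/(1+\operatorname{osc}(A_0,\cdot))$, yields a continuous function $\omega>\operatorname{osc}(A_0,\cdot)$.

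Choose $\eta_k>0$ with $\sum_{k\ge0}\eta_k=\varepsilon/4$. Obtain $A_{k+1}$ from $A_k$ by Lemma 6, using $\eta_k$ and $(2/3)^k\omega$. By (b), the operators $A_k$ converge locally uniformly to a monotone operator $A_\infty$. By (a), $A_\infty$ is continuous.

Put $s_k=\sum_{i<k}\eta_i$. We check by induction that
$$A_kx\in K(A,x,s_k)+3s_k(1+\|x\|)B^*\qquad(x\in M).$$
This is clear for $k=0$. If it holds for $k$, then $K(A_k,x,\eta_k)$ is contained in the weak\* closed convex set
$$K(A,x,s_{k+1})+3s_k(1+\eta_k)(1+\|x\|)B^* .$$
Since $3s_k\le1$, property (c) gives the assertion for $k+1$.

Hence $A_\infty x\in K(A,x,\varepsilon)+\frac34\varepsilon(1+\|x\|)B^*$. The operator $T=A_\infty+\frac\varepsilon4J$, with $J$ from Theorem 2, has the required properties. ∎

**Remark.** Denote the operator of Theorem 4 by $T_\varepsilon$. For fixed $x$, local boundedness of $A$ shows that $T_\varepsilon x$ stays bounded as $\varepsilon\to0$. It also shows that every weak\* cluster point $u^*$ satisfies $\langle x-y,u^*-v^*\rangle\ge0$ for all $y\in M$ and $v^*\in A(y)$. If $A$ is maximal among monotone mappings on $M$, then $u^*\in A(x)$.

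The last theorem shows that the operator $J$ cannot in general be made locally Lipschitz, or even locally uniformly continuous.

**Theorem 5.** *Let $T:X\to X^*$ be continuous, monotone and coercive.*

(i) *If $X$ contains an isomorphic copy of $\ell_1$, some point has no neighborhood on which $T$ is uniformly continuous.*

(ii) *If $X$ contains an isomorphic copy of $\ell_1(\Gamma)$ with $\Gamma$ uncountable, some point has no neighborhood on which $T$ is norm to weak\* uniformly continuous.*

**Proof.** Replacing $T$ by $L^*TL$, where $L$ is the embedding, we may assume that $X=\ell_1(\Gamma)$, with $\Gamma=\mathbb N$ in case (i). Let $(e_\gamma)$ be the unit vectors. The functional $\varphi(x)=\langle x,Tx\rangle-\|x\|$ is continuous. It is bounded below, by coercivity and the inequality $\langle x,Tx\rangle\ge\langle x,T0\rangle$. Ekeland's variational principle (see [16]) gives a point $x$ with
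$$\varphi(x+h)\ge\varphi(x)-\tfrac12\|h\|\qquad\text{for all }h\in X .$$

Suppose that $T$ is uniformly continuous on $B(x,r)$ in the relevant sense, and let $\eta>0$. There are $\delta>0$ and an infinite set $\Gamma_0\subset\Gamma$ such that
$$|\langle e_\gamma,Ty-Tz\rangle|\le\eta\qquad\text{for }\gamma\in\Gamma_0,\quad y,z\in B(x,r),\quad\|y-z\|\le\delta .$$
In case (ii) this holds because uncountably many indices share the same $\delta$ of the form $1/m$.

Choose a finite set $\Lambda\subset\Gamma_0$ with $n\ge2r/\delta$ elements and $\sum_{\gamma\in\Lambda}|x_\gamma|\le\eta$. Let $h=\frac rn\sum_{\gamma\in\Lambda}\pm e_\gamma$, with independent symmetric random signs. Then $\|h\|=r$ and $\|x+h\|\ge\|x\|+r-2\eta$. Changing one sign at a time gives
$$\mathbb E\langle h,T(x+h)\rangle\le r\eta .$$
For $s>0$, the relations $D_T(x+h,x+sx)\ge0$ and $\mathbb Eh=0$ now yield
$$\mathbb E\langle x,T(x+h)\rangle\le\langle x,T(x+sx)\rangle+r\eta/s .$$
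Therefore
$$\varphi(x)-\frac r2\le\mathbb E\,\varphi(x+h)\le\langle x,T(x+sx)\rangle-\|x\|-r+\eta\Big(2+r+\frac rs\Big).$$
Letting first $\eta\to0$ and then $s\to0$, we obtain $-r/2\le-r$, a contradiction. ∎
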